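# The Approximation Threshold of Poisoning Attacks on Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker adds $q$ points, with given labels and features in the unit box, to $n$ clean observations and wants to maximize the clean loss of $\ell_2$-regularized logistic regression. We determine how well this bilevel problem can be solved in polynomial time as $q/n\to0$. One convex problem yields an attack with some average clean loss $L$, together with a proof that no attack exceeds $\Gamma(L)+0.7\,q/n$, where $\Gamma$ is an explicit entropy curve. For roughly balanced poisoning labels, this is an approximation within a factor $\log(n/q)+O(1)$. Unless $\mathrm P=\mathrm{NP}$, neither the curve nor the leading constant of this factor can be improved. We also exclude an approximation scheme at every fixed poisoning fraction. For the classification error, we show that it is NP-hard to tell whether a single point can make almost all predictions wrong or whether linearly many points must leave almost all of them correct.

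**Keywords.** Data poisoning, Logistic regression, Bilevel optimization, Convex conjugacy, Hardness of approximation

## 1. Introduction

A model trained on collected data can be influenced by anyone who contributes to these data. In a *poisoning attack*, an adversary uses this influence to make the model perform badly. To assess the risk, one needs both a strong attack and a certificate that no attack is much stronger. This paper asks how close the two can be brought in polynomial time.

Poisoning has been treated as a bilevel problem since Biggio et al. (2012) and Mei and Zhu (2015), who use local methods. Costa et al. (2026) aim at global optimality for logistic regression. Through the conjugate of the softplus function and a change of variables, they obtain an exact model in which only bilinear equations are nonconvex. None of their 128 branch-and-bound runs closes the gap, and the gaps for their new model lie between 4% and 78%. They ask for stronger relaxations and propose global bounds as a basis for certification. Sosnin et al. (2026) certify gradient-based training exactly by mixed-integer programming, for small models.

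The closest algorithmic work is by Steinhardt et al. (2017). They bound the clean loss by the loss on the contaminated data, which leads to a convex min-max problem and a candidate attack. Their guarantee compares contaminated losses. For the clean loss, it is informative when the trained model fits the poisoning points well. Here, we bound the clean loss of the min-max attack without such an assumption.

Koh et al. (2022), Suya et al. (2021), and Lu et al. (2023) steer the defender to prescribed parameters. Lu et al. characterize the reachable parameters for unrestricted features through the scalar product of the parameter and the gradient. These methods leave the choice of the best target open. Suya et al. (2023) ask whether datasets that withstand the known attacks are inherently robust, and they answer this question for certain Gaussian mixtures. We show that it is NP-hard in general.

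On the complexity side, Gupta et al. (2025) use vertex cover to prove NP-completeness for targeted label flipping. In their model, the defender may return any halfspace consistent with the data. We know of no earlier approximation ratio or inapproximability result for the problem of Costa et al.

Our main result is a sharp threshold for that problem. Let $H$ be the binary entropy in nats and let
$$\Gamma(L):=H\big(1-e^{-\min\{L,\,\log 2\}}\big).$$
Suppose that the optimal attack has average clean loss at most $L$. For small budgets, the bound $\Gamma(L)+\varepsilon$ can always be certified in polynomial time, whereas certifying $\Gamma(L)-\varepsilon$ is NP-hard. For roughly balanced labels, the best polynomial-time approximation ratio is $(1+o(1))\log(n/q)$, and the min-max attack achieves it. The convex problem itself combines known ingredients: the min-max bound, the entropy dual of logistic regression (Jaakkola and Haussler 1999), and the change of variables of Costa et al. The guarantee and the matching lower bound are new.

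Section 2 states the model. Section 3 analyzes the min-max attack, and Section 4 proves that it cannot be beaten. Section 5 treats the classification error and large budgets, and Section 6 concludes.

## 2. Model

We use the model of Costa et al. (2026). The clean data are $(x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{0,1\}$ and $x_i\in\mathcal X:=\{1\}\times[0,1]^{d-1}$. The labels $y_k$, $k=n+1,\dots,N$, of the $q=N-n\ge1$ poisoning points are given, as is $\lambda>0$. All input numbers are rational. We call $\rho:=q/n$ the *budget* and put
$$s_i:=1-2y_i,\qquad \phi(\theta):=\log(1+e^\theta),\qquad \sigma:=\phi'.$$

An *attack* is a choice $x=(x_{n+1},\dots,x_N)\in\mathcal X^q$. The defender responds with the unique minimizer $\beta$ of
$$F(x):=\min_{\beta\in\mathbb R^d}\ \sum_{i=1}^N\phi(s_i\beta^\top x_i)+\lambda\|\beta\|_2^2 .$$
With the signed margins $\theta_i:=s_i\beta^\top x_i$ and $\alpha_i:=\sigma(\theta_i)$, this minimizer is characterized by
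$$\sum_{i=1}^N s_i\alpha_ix_i+2\lambda\beta=0. \tag{1}$$
Observation $i$ is classified correctly if $\theta_i<0$ and wrongly if $\theta_i>0$. The attacker's problem is
$$z^*:=\max_{x\in\mathcal X^q}z(x),\qquad z(x):=\sum_{i=1}^n\phi(\theta_i). \tag{P1}$$

The entropy $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$ is the negative conjugate of $\phi$. Thus
$$\phi(\theta)\ge\alpha\theta+H(\alpha)\quad\text{for }\alpha\in[0,1],\text{ with equality if }\alpha=\sigma(\theta). \tag{2}$$
We write $\ell(\alpha):=-\log(1-\alpha)$ and $\theta_+:=\max\{\theta,0\}$. The following elementary facts, in which $b\in\mathbb R$ and $\delta>0$, are used throughout:
$$\phi(\theta)=\ell(\sigma(\theta)),\qquad \theta_+\le\phi(\theta)\le\theta_++\log2,\qquad \ell(\alpha)\ge\alpha,\qquad H(\alpha)\le\alpha\log(e/\alpha),$$
$$e^{-|b|}\sigma(\theta)\le\sigma(\theta+b)\le e^{|b|}\sigma(\theta),\qquad \sigma(1-1/\delta)\le\delta,\qquad \sigma(1/\delta-1)\ge1-\delta .$$

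## 3. A Convex Attack and Its Certificate

We first show that $M:=\max_xF(x)$ is the value of a convex problem. We then compare $F$ with the attacker's objective $z$.

### 3.1. The Convex Problem

Consider
$$\begin{aligned}\max_{\alpha,h}\quad&\sum_{i=1}^NH(\alpha_i)-\frac1{4\lambda}\Big\|\sum_{i\le n}s_i\alpha_ix_i+\sum_{k>n}s_kh_k\Big\|_2^2\\ \text{s.t.}\quad&\alpha\in[0,1]^N,\quad h_{k,1}=\alpha_k,\quad0\le h_{k,j}\le\alpha_k\quad(k>n,\ j\ge2).\end{aligned}\tag{P2}$$

**Proposition 1.** *Every attack satisfies*
$$F(x)=\sum_{i=1}^NH(\alpha_i)-\lambda\|\beta\|_2^2. \tag{3}$$
*The optimal value of (P2) is $M$. For a feasible point of (P2), let $x_k:=h_k/\alpha_k$, with $x_k\in\mathcal X$ arbitrary if $\alpha_k=0$. Then $F(x)$ is at least the objective value of this point.*

*Proof.* Let $x$ be an attack with response $\beta$. Take any $\alpha'\in[0,1]^N$ and put $R:=\sum_is_i\alpha_i'x_i$. By (2),
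$$F(x)\ge\sum_iH(\alpha_i')+\beta^\top R+\lambda\|\beta\|_2^2\ge\sum_iH(\alpha'_i)-\frac{\|R\|_2^2}{4\lambda}.$$
This proves the last claim. For $\alpha_i'=\sigma(\theta_i)$, we have $R=-2\lambda\beta$ by (1), so both inequalities are equalities. This gives (3). It also shows that $F(x)$ is attained in (P2) with $h_k=\alpha_kx_k$. ∎

Problem (P2) maximizes a concave function over a polytope. The ellipsoid method (Grötschel et al. 1988) finds a feasible point within $0.006$ of the optimum in polynomial time. We call the resulting attack $\hat x$ the *min-max attack*.

### 3.2. The Approximation Guarantee

For $0<L<\log2$, we have $\Gamma'(L)=u\log\frac u{1-u}$ with $u=e^{-L}$. This derivative decreases in $L$ and vanishes at $\log 2$. Hence $\Gamma$ is concave and nondecreasing on $[0,\infty)$. Moreover, $\Gamma(0)=0$, and $\Gamma(L)\le L\log(e/L)$ for $L\le1/2$.

**Theorem 2.** *Let $\hat z:=z(\hat x)$. Then*
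$$\hat z\le z^*\le M\le n\,\Gamma(\hat z/n)+0.7\,q. \tag{4}$$
*If $q\le n$ and each label is carried by at least $q/3$ poisoning points, then*
$$z^*\le\big(\log(n/q)+147\big)\,\hat z .$$

*Proof.* Since $z\le F$, we have $z^*\le M$. From $\phi(\theta_i)=\ell(\alpha_i)$, we get $H(\alpha_i)\le\Gamma(\phi(\theta_i))$. Equation (3) and Jensen's inequality yield
$$M-0.006\le F(\hat x)\le n\,\Gamma(\hat z/n)+q\log2,$$
which implies (4).

For the ratio, let $T:=\log(n/q)$. The larger clean class has $n'\ge n/2$ members. Put all poisoning points at its centroid. Let $q'\in[q/3,2q/3]$ be the number of them with the opposite label, and let $N':=n'+q$. By convexity of $\phi$, the identity $\phi(-\theta)=\phi(\theta)-\theta$, and (2),
$$M\ge\inf_\theta\,\{N'\phi(\theta)-q'\theta\}\ge N'H(q'/N').$$
The number $p:=q/(3N')$ satisfies $p\le2/9$ and $p\le q'/N'\le1/2$. Using $H(p)\ge p\log(1/p)+p(1-p)$, we obtain
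$$M\ge N'H(p)\ge\frac q3\Big(\log\big(3+\tfrac32e^T\big)+\frac79\Big)\ge q\Big(0.76+\frac T9\Big).$$
Together with (4), this gives
$$\Gamma(\hat z/n)\ge\frac{\rho\,(1+T)}{20}>\frac{\rho\,(T+6.3)}{200}\ge\Gamma(\rho/200).$$
Therefore $\hat z/n\ge\rho/200$. Since $\Gamma(L)/L$ is nonincreasing, dividing (4) by $\hat z$ gives $z^*/\hat z\le T+6.3+140$. ∎

## 4. Matching Hardness of Approximation

The bound $M$ includes the loss on the poisoning points. We construct instances in which the attacker can transfer nearly all of this loss to clean observations if a graph has a small vertex cover, and almost none of it if all covers are large. Section 4.1 gives conditions for a classifier to be reachable, and Section 4.2 prepares the source problem. The reduction is in Section 4.3, and its consequences are in Section 4.4.

### 4.1. Paired Instances

A *paired instance* is specified by an integer $D\ge1$ and *rows* $r_1,\dots,r_n\in[-1,1]^p$, where $n$ is even and $r_{2i-1}=r_{2i}$. Let $d:=1+2pD$ and define
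$$\bar x:=\big(1,\tfrac12,\dots,\tfrac12\big)\in\mathbb R^d,\qquad Jr:=\tfrac12\,(0,r,-r,\dots,r,-r)\in\mathbb R^d .$$
The clean data are given by $s_i:=(-1)^i$ and $x_i:=\bar x+s_iJr_i\in\mathcal X$. We set $\lambda:=1$ and $\mu:=4/D$. Direct computation shows that, for all $x'\in\mathcal X$,
$$J^\top\bar x=0,\qquad J^\top J=\tfrac D2I,\qquad\|J^\top x'\|_\infty\le\tfrac D2,\qquad0\le\bar x^\top x'\le2\|\bar x\|_2^2. \tag{5}$$

For a classifier $\beta$, let $v:=J^\top\beta$ and $b:=\bar x^\top\beta$. The clean margins are then $\theta_i=v^\top r_i+s_ib$, and
$$\mu\|v\|_2^2\le2\|\beta\|_2^2. \tag{6}$$
Finally, define
$$g(v,b):=\sum_{i=1}^n\sigma(v^\top r_i+s_ib)\,r_i+\mu v,\qquad\Delta(v,b):=\sum_{i=1}^ns_i\,\sigma(v^\top r_i+s_ib)+\frac{2b}{\|\bar x\|_2^2}.$$

Part (b) of the next lemma adapts the gradient-cancellation idea of Koh et al. (2022) and Lu et al. (2023) to the box and to exact label counts.

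**Lemma 3.** *Let $\delta\in(0,1)$ and suppose that at least $10q/\delta$ rows are zero. Then the following holds for arbitrary poisoning labels.*

*(a) The response to any attack satisfies $|b|\le\delta$ and $\|g(v,b)\|_\infty\le q$.*

*(b) Suppose that $v\in\mathbb R^p$ satisfies*
$$\|g(v,b)\|_\infty\le(1-\delta)q\quad\text{and}\quad v^\top g(v,b)\le-q/\delta\qquad\text{for all }|b|\le\delta .$$
*Then the response to some attack has $J^\top\beta=v$.*

*Proof.* Each pair of rows contributes to $\Delta$ a term with the sign of $b$, and a zero pair contributes $\tanh(b/2)$. Since $\tanh(\delta/2)>0.4\,\delta$,
$$|\Delta(v,b)|\le2q\quad\text{implies}\quad|b|\le\delta. \tag{7}$$
Multiply (1) by $\bar x^\top/\|\bar x\|_2^2$ and by $\frac2DJ^\top$. With (5), this gives $|\Delta|\le2q$ and $\|g\|_\infty\le q$, which proves (a).

For (b), let $\theta\ge1/\delta$ and consider the equation
$$\Delta(v,b)+\sum_{k>n}s_k\,\sigma(\theta+s_kb)=0 .$$
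Its left-hand side is continuous, and it increases strictly in $b$ from $-\infty$ to $\infty$. So it has a unique root $b(\theta)$, which is continuous in $\theta$. By (7), $|b(\theta)|\le\delta$, and hence
$$Q(\theta):=\sum_{k>n}\sigma(\theta+s_kb(\theta))\in[(1-\delta)q,\,q].$$
The continuous function $\theta Q(\theta)+v^\top g(v,b(\theta))$ is nonpositive at $\theta=1/\delta$ and tends to $\infty$. Fix a zero $\theta$ of it, and put $b:=b(\theta)$ and $r:=-g(v,b)/Q(\theta)$. Then $r\in[-1,1]^p$ and $v^\top r=\theta$. Set
$$x_k:=\bar x+s_kJr,\qquad\beta:=\frac{b\,\bar x}{\|\bar x\|_2^2}+\frac2DJv. \tag{8}$$
We have $J^\top\beta=v$ and $\bar x^\top\beta=b$, and the poisoning margins are $\theta+s_kb$. The left-hand side of (1) thus equals
$$\Big(\Delta(v,b)+\sum_{k>n}s_k\,\sigma(\theta+s_kb)\Big)\bar x+J\big(g(v,b)+Q(\theta)\,r\big)=0. \tag{9}$$
So $\beta$ is the response to this attack. ∎

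### 4.2. Vertex Cover as a Sum of Sigmoids

Let $\tau$ denote the vertex cover number. We use the following result of Berman and Karpinski (1999). There is a constant $\gamma_0>0$ such that, given a graph of maximum degree three and an integer $k_0$, it is NP-hard to distinguish $\tau\le k_0$ from $\tau\ge(1+\gamma_0)k_0$.

Encoding such graph problems by linear inequalities is classical (Amaldi and Kann 1995), as is the multilinear bound in the proof below (see Abello et al. 2001). We need that the encoding survives when indicators are replaced by sigmoids.

**Lemma 4.** *There is a rational constant $\gamma\in(0,1/10]$ for which the following problem is NP-hard. We are given a rational $\kappa\in[\gamma,\frac12-\gamma]$ and vectors $c_1,\dots,c_m$ of dimension at most $m$ with entries in $\{0,\pm1\}$. Each coordinate is nonzero in at most four of the vectors. The task is to distinguish two cases.*

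- ***Yes:*** *Some $\bar w$ with $\|\bar w\|_\infty\le2$ satisfies $c_j^\top\bar w\le-1$ for all but at most $(\kappa-\gamma)m$ indices $j$.*
- ***No:*** *Every $w$ satisfies $\sum_j\sigma(c_j^\top w)\ge(\kappa+\gamma)m$.*

*Proof.* Take a graph $(V,E)$ of maximum degree three without isolated vertices. Let the $m=|V|+|E|$ forms $c_j^\top w$ be $-w_\nu$ for $\nu\in V$ and $w_\nu+w_{\nu'}$ for $\nu\nu'\in E$.

Given $w$, put $\pi_\nu:=\sigma(w_\nu)$. Then
$$\sigma(w_\nu+w_{\nu'})=\frac{\pi_\nu\pi_{\nu'}}{\pi_\nu\pi_{\nu'}+(1-\pi_\nu)(1-\pi_{\nu'})}\ge\pi_\nu\pi_{\nu'} .$$
Select each vertex independently with probability $1-\pi_\nu$, and add one endpoint of every uncovered edge. The result is a vertex cover. Taking expectations gives
$$\tau\le\sum_{\nu\in V}(1-\pi_\nu)+\sum_{\nu\nu'\in E}\pi_\nu\pi_{\nu'}\le\sum_j\sigma(c_j^\top w).$$
Conversely, let $\bar w$ equal $-2$ on a minimum cover and $1$ elsewhere. Then $c_j^\top\bar w\le-1$ for all but $\tau$ indices.

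The choice $w=0$ shows $\tau\le m/2$, and the degree bound shows $m\le3|E|\le9\tau$. We may therefore assume $k_0\ge m/9$ and $(1+\gamma_0)k_0\le m/2$, since all other instances are trivial. We may also take $\gamma_0\le1$ rational. The claim follows with $\gamma:=\gamma_0/18$ and $\kappa:=k_0/m+\gamma$. ∎

### 4.3. The Reduction

**Theorem 5.** *For every $\varepsilon>0$, there are a constant $C$ and a polynomial-time algorithm with the following property. Its input is an instance of Lemma 4, any list of $q\ge1$ labels, an even integer $n$ in unary, and a rational $a\in(0,1/2]$ with*
$$an\ge C\,(q+m)\log^2(e/a). \tag{10}$$
*Its output is an instance of (P1) with $n$ clean observations, these poisoning labels, and $\lambda=1$, such that*
$$z^*\ge(1-\varepsilon)\,n\,H(a)\ \text{ in the Yes case},\qquad z^*\le(1+\varepsilon)\,n\,\ell(a)\ \text{ in the No case}.$$

*Proof.* It suffices to prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$, for rational $\varepsilon\le\gamma/100$.

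**Construction.** Put
$$\Lambda:=1+\lceil\log_2(1/a)\rceil,\qquad\eta:=\varepsilon^2/\Lambda,\qquad\delta:=\gamma\eta/4,$$
so that $\log(e/a)\le\Lambda\le2\log(e/a)$. Let $B$ be the smallest multiple of $2m$ with $B\ge10q/\delta$. Let $n_1:=n-3B$ and $S:=an_1$. Since $B\le12(q+m)/\delta$, condition (10) with $C$ large enough ensures
$$n_1\ge(1-\varepsilon)n,\qquad B\le\varepsilon^2\delta S. \tag{11}$$
Choose $D:=\lceil4mS\Lambda/(\varepsilon\eta^2)\rceil$. Then $D$ is polynomially bounded, and
$$\mu\le\frac{\varepsilon\eta^2}{mS\Lambda}\le2\mu. \tag{12}$$

We write $v=(u/q,\ t/q,\ w/\eta)$ with scalars $u,t$ and a vector $w$. The paired instance has the following rows. All group sizes are even, and all entries lie in $[-1,1]$.

| Group | Number of rows | Row $r$ | $v^\top r$ |
|---|---|---|---|
| signal | $n_1$ | $(-q/S,\ 0,\ 0)$ | $-u/S$ |
| gate | $B$ | $(0,\ (1-\eta\kappa)q/B,\ 0)$ | $(1-\eta\kappa)t/B$ |
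| graph, $j=1,\dots,m$ | $B/m$ each | $(0,\ \eta q/B,\ \eta^2c_j/B)$ | $\eta(t+c_j^\top w)/B$ |
| zero | $B$ | $0$ | $0$ |

Let $\alpha^{\rm s}$, $\alpha^{\rm g}$, and $\alpha^j$ be the averages of $\sigma(v^\top r_i+s_ib)$ over the signal group, the gate group, and the $j$th graph group. Then $g(v,b)=(qg_1,\,qg_2,\,\eta g_3)$ with
$$g_1=-\frac{\alpha^{\rm s}}a+\frac{\mu u}{q^2},\qquad g_2=(1-\eta\kappa)\alpha^{\rm g}+\frac\eta m\sum_j\alpha^j+\frac{\mu t}{q^2},\qquad g_3=\frac\eta m\sum_j\alpha^jc_j+\frac{\mu w}{\eta^2}.$$
A large $t$ causes a loss of about $t$ on the gate rows. Whether it is compatible with the necessary condition $g_2\le1$ depends on whether the average of the $\alpha^j$ can fall below $\kappa$.

**The No case.** Fix any attack. By Lemma 3(a), we have $|b|\le\delta$, $g_1\ge-1$, and $g_2\le1$.

*Step 1: the signal rows.* If $u\le S\Lambda$, then $g_1\ge-1$ and (12) give $\alpha^{\rm s}\le(1+\varepsilon)a$. Each signal row then has $\alpha_i\le e^{2\delta}\alpha^{\rm s}\le(1+2\varepsilon)a$. If $u>S\Lambda$, each signal row has $\alpha_i\le e^{\delta-\Lambda}\le a$. Since $\ell'\le3$ on $[0,2/3]$, the total loss of the signal rows is at most $(1+6\varepsilon)\,n\,\ell(a)$.

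*Step 2: a bound on $t$.* Suppose that $t\ge2B/\delta$. Then the gate margins are at least $1/\delta-1$, so $\alpha^{\rm g}\ge1-\delta$. Moreover, $\alpha^j\ge(1-\delta)\,\sigma(\eta\,c_j^\top w/B)$. The No condition, applied to $\eta w/B$, gives
$$g_2\ge(1-\delta)\big(1-\eta\kappa+\eta(\kappa+\gamma)\big)=(1-\delta)(1+4\delta)>1 .$$
This is a contradiction. Hence $t<2B/\delta\le2\varepsilon^2S$.

*Step 3: a bound on $w$.* By Step 1, each signal row has $\alpha_i\le 2a$ and thus $H(\alpha_i)\le2a\Lambda$. From (6), (3), and $F(x)\ge\|\beta\|_2^2$, we get
$$\mu\|v\|_2^2\le2\|\beta\|_2^2\le\sum_{i=1}^NH(\alpha_i)\le2S\Lambda+3B+q\le3S\Lambda .$$
With (12), this yields $\|w\|_2^2\le6m(S\Lambda)^2/\varepsilon$. Consequently,
$$\frac\eta m\sum_j|c_j^\top w|\le\frac{4\eta\|w\|_1}m\le\frac{4\eta\|w\|_2}{\sqrt m}\le10\,\varepsilon^{3/2}S .$$

Now use $\phi(\theta)\le\theta_++\log2$. The rows outside the signal group have total loss at most
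$$3B(\log2+\delta)+2t_++10\,\varepsilon^{3/2}S=O(\varepsilon S).$$
Since $S\le n\,\ell(a)$, we conclude that $z^*\le(1+O(\varepsilon))\,n\,\ell(a)$.

**The Yes case.** Define a target $v$ by
$$\sigma(-u/S)=(1-\varepsilon)a,\qquad t:=(1-35\varepsilon)u,\qquad w:=2t\bar w .$$
Since $a\le1/2$,
$$\max\Big\{2\varepsilon,\ \log\frac{1-a}a\Big\}\le\frac uS\le\Lambda .$$
In particular, $t\ge\varepsilon S$, and (11) gives $\eta t/B\ge1/\varepsilon$.

Let $|b|\le\delta$. If $c_j^\top\bar w\le-1$, then $\alpha^j\le\sigma(1-1/\varepsilon)\le\varepsilon$. By (12), both $\mu u$ and $\mu t$ are at most $\varepsilon\eta^2/m$. It follows that
$$\begin{aligned}&1-2\varepsilon\le e^{-\delta}(1-\varepsilon)-\varepsilon\eta^2\le-g_1\le e^\delta(1-\varepsilon)\le1-\delta,\\&0\le g_2\le1-\eta\kappa+\eta(\kappa-\gamma+\varepsilon)+\varepsilon\eta^2\le1-\delta,\\&\|g_3\|_\infty\le4\eta/m+4\mu t/\eta^2\le8\varepsilon/m .\end{aligned}$$
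Thus $\|g(v,b)\|_\infty\le(1-\delta)q$. Using $\|w\|_1\le4tm$ and (11), we also get
$$v^\top g(v,b)=ug_1+tg_2+w^\top g_3\le-(1-2\varepsilon)u+(1+32\varepsilon)t\le-\varepsilon u\le-2\varepsilon^2S\le-q/\delta .$$
By Lemma 3, some attack induces this $v$, and its response has $|b|\le\delta$.

Under this attack, every signal row has $\alpha_i\ge(1-2\varepsilon)a$. Its loss is at least $(1-4\varepsilon)\ell(a)$, because $\ell'\le2$ on $[0,1/2]$. The total loss of the gate rows is at least the sum of their margins. In this sum, the terms $s_ib$ cancel, which leaves
$$(1-\eta\kappa)\,t\ge(1-36\varepsilon)\,n_1\,a\log\frac{1-a}a .$$
Finally, $\ell(a)+a\log\frac{1-a}a=H(a)$. Hence $z^*\ge(1-37\varepsilon)\,n\,H(a)$. ∎

### 4.4. The Threshold

**Corollary 6.** *Let $\varepsilon>0$ and $L\in(0,\log2]$. There is $\rho_0>0$ such that (a) and (b) hold for every fixed rational budget $\rho\le\rho_0$.*

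*(a) It is NP-hard to distinguish $z^*\le Ln$ from $z^*\ge(\Gamma(L)-\varepsilon)n$. In contrast, $z^*\le Ln$ can be distinguished from $z^*\ge(\Gamma(L)+\varepsilon)n$ in polynomial time.*

*(b) It is NP-hard to approximate $z^*$ within a factor $(1-\varepsilon)\log(1/\rho)$.*

*(c) For every fixed $q\ge1$, it is NP-hard to approximate $z^*$ within a factor $(1-\varepsilon)\log n$.*

*The hardness statements hold for $\lambda=1$ and every division of the poisoning labels between the classes.*

*Proof.* (a) For $a\le1/2$, we have $H(a)=\Gamma(\ell(a))$. So we can choose a rational $a\le 1/2$ and $\varepsilon'>0$ with $(1+\varepsilon')\ell(a)\le L$ and $(1-\varepsilon')H(a)\ge\Gamma(L)-\varepsilon$. Apply Theorem 5 with $\varepsilon'$ and with the smallest $q\ge m$ for which $n=q/\rho$ is an even integer. Condition (10) holds if $\rho$ is small.

For the positive statement, let $\rho\le\varepsilon$. By (4), the first case gives $M\le(\Gamma(L)+0.7\varepsilon)n$, and the second gives $M\ge(\Gamma(L)+\varepsilon)n$. Solving (P2) separates them.

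(b), (c) We may assume that $\varepsilon<1/2$ is rational. Take $a:=1/\lceil(n/q)^{1-\varepsilon}\rceil$. In (b), choose $q$ as above. In (c), choose $n\ge m^{2/\varepsilon}$ even, polynomial in $m$, and larger than a suitable constant. Then (10) and $a\le\varepsilon$ hold, provided in (b) that $\rho$ is small. Since $H(a)/\ell(a)\ge(1-a)\log(1/a)$, the two cases of Theorem 5 differ by a factor of at least $(1-O(\varepsilon))\log(n/q)$. Rescaling $\varepsilon$ finishes the proof. ∎

The value $z(x)$ of a given attack can be computed to any fixed accuracy in polynomial time. The corollary therefore limits algorithms that find attacks as well as algorithms that compute upper bounds.

## 5. Classification Error and Large Budgets

Paired instances also settle two related questions. The first concerns accuracy instead of loss. The second concerns budgets, such as the 5% to 20% used by Costa et al. (2026), that are too large for Corollary 6.

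### 5.1. Classification Error

**Theorem 7.** *For every $\varepsilon\in(0,1/2)$, there is $\rho>0$ such that it is NP-hard to distinguish the following two kinds of datasets, with $\lambda=1$.*

- *One poisoning point, with either prescribed label, can make the defender misclassify at least $(1-\varepsilon)n$ clean observations.*
- *After every attack with at most $\rho n$ points and arbitrary labels, the defender misclassifies at most $\varepsilon n$ clean observations.*

*This holds even if the unpoisoned classifier makes at most $\varepsilon n$ errors in both cases.*

*Proof.* Let $K:=\lceil10/\gamma\rceil$ and fix an even integer $A\ge(100K+42)/\varepsilon$. Take an instance of Lemma 4. By forming disjoint copies, we may assume $m>A/\gamma$. Put $\zeta:=4(1-\kappa)/A\in[2/A,1]$ and write $v=(u,t,20w)$. We use the paired instance with $D:=800n^2$ and the following rows.

| Group | Number of rows | Row $r$ | $v^\top r$ |
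|---|---|---|---|
| bulk | $Am$ | $(0,\ \zeta,\ 0)$ | $\zeta t$ |
| signal | $n_2:=100Km$ | $(-1/n_2,\ 0,\ 0)$ | $-u/n_2$ |
| graph, $j=1,\dots,m$ | $2$ each | $(0,\ -1,\ -c_j/20)$ | $-t-c_j^\top w$ |
| zero | $40m$ | $0$ | $0$ |

At most $\varepsilon n$ rows lie outside the bulk. Write $g(v,b)=(g_1,g_2,g_3)$. Let $\alpha^{\rm b}$ be the average of $\sigma(\zeta t\pm b)$, and let $\tilde\alpha$ be the average of $\sigma(t+c_j^\top w\pm b)$ over $j$ and both signs. Then
$$g_2=2m\big(2(1-\kappa)\alpha^{\rm b}-1+\tilde\alpha\big)+\mu t. \tag{13}$$

**The No case.** Let $\rho:=\gamma/(2A^2)$ and $\delta:=\gamma\zeta/8$. An attack with $1\le q\le\rho n$ has $q\le4\delta m<\gamma m$, so Lemma 3(a) applies. Suppose that $t\ge-\gamma/4$. Then
$$2\alpha^{\rm b}\ge1-3\gamma/8,\qquad\tilde\alpha\ge(1-3\gamma/8)(\kappa+\gamma). \tag{14}$$
Now (13) gives
$$g_2\ge2m\big((1-3\gamma/8)(1+\gamma)-1\big)-\mu\gamma/4\ge\gamma m>q,$$
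a contradiction. Hence $t<-\gamma/4$, and all bulk margins are below $-\gamma\zeta/4+\delta<0$.

**No poisoning.** In either case, (1) without poisoning points gives $\Delta=0$ and $g=0$, so $b=0$. Since $g_3=0$, the vector $w$ minimizes $\sum_j\phi(-t-c_j^\top w)+100\mu\|w\|_2^2$. Comparing with $w=0$ shows that the average of $\phi(-t-c_j^\top w)$ is at most $\phi(-t)$. The identity $\sigma(\theta)=e^{-\phi(-\theta)}$ and Jensen's inequality give $\tilde\alpha\ge\sigma(t)$. As $\kappa+\gamma\le1/2$, the assumption $t\ge-\gamma/4$ again implies (14) and $g_2>0$. So $t<0$, and the bulk is classified correctly.

**The Yes case.** Let $q=1$ and $\delta:=1/(4m)$. Take $u:=n_2$, $t:=\gamma/4$, and $w:=\xi\bar w$ with $\xi\in[0,K]$. Then $\|v\|_2^2\le2n^2$, so $\mu\|v\|_2^2$ and $\mu\|v\|_\infty$ are at most $0.01$.

First let $b=0$. For $\xi=0$, expression (13) is positive because $\kappa<1/2$. For $\xi=K$, we have $2\alpha^{\rm b}\le1+\gamma/2$ and $\tilde\alpha\le\kappa-\gamma+1/K$, so it is negative. Fix $\xi$ with $g_2(v,0)=0$.

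Now let $|b|\le\delta$. Since $\sigma'\le1/4$ and $\sum_i|r_{i,2}|\le6m$, we have $|g_2|\le1/2$. The signal rows have $\sigma(-1\pm b)\in[1/5,1/3]$, so $|g_1|\le1/2$. Also, $\|g_3\|_\infty\le8/20+0.01$. Finally,
$$v^\top g\le-\frac{n_2}5+\frac t2+2\sum_j|c_j^\top w|+0.01\le-20Km+16Km+1\le-\frac1\delta .$$
By Lemma 3, one poisoning point induces $v$. All bulk margins are then at least $\gamma\zeta/4-1/(4m)>0$. ∎

### 5.2. Arbitrary Fixed Budgets

Let $\psi(\theta):=\theta\sigma(\theta)$. It attains its minimum $-\omega\approx-0.28$ at some $\theta^*$. This is the constant in the reachability threshold of Lu et al. (2023). From $\psi(\theta)=\theta+\psi(-\theta)$, we get $\theta_+-\omega\le\psi(\theta)\le\theta_+$.

**Theorem 8.** *For every rational $\rho>0$, there is $\varepsilon>0$ such that it is NP-hard to approximate $z^*$ within a factor $1+\varepsilon$ on instances with $q=\rho n$, $\lambda=1$, and $q/2$ poisoning points of each label.*

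*Proof.* Let $\chi$ denote the size of a maximum cut. There is $\gamma_1\in(0,1]$ such that, given a graph and an integer $k_0\ge1$, it is NP-hard to distinguish $\chi\ge k_0$ from $\chi\le k_0/(1+\gamma_1)$ (Håstad 2001). We may assume that $k_0$ is at most the number of edges.

Let the graph have $m$ vertices, and let $c_1,\dots,c_m$ be the rows of its signed vertex-edge incidence matrix. Then
$$\max_{\|v\|_2=1}\sum_j|c_j^\top v|=\max_{\xi\in\{\pm1\}^m}\Big\|\sum_j\xi_jc_j\Big\|_2=2\sqrt\chi .$$
Choose $q=\Theta(m^2)$ such that $q$ and $n=q/\rho$ are even integers. All asymptotics refer to $m\to\infty$. For each $j$, take one pair of rows $c_j/(2k_0)$ and one pair $-c_j/(2k_0)$. The other $n_0:=n-4m$ rows are zero. Let $D:=Kk_0q$, where the integer $K$ depends only on $\rho$ and is fixed below. With $Y:=\frac1q\sum_i(v^\top r_i)_+$, we obtain
$$\mu\|v\|_2^2\ge\frac{k_0}\chi\cdot\frac{qY^2}K, \tag{15}$$
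with equality along some ray. Put $f_c(y):=y+cy^2/K$, and let $Y_c>0$ solve $f_c(Y_c)=\omega$.

*Suppose that $\chi\ge k_0$.* Choose $v$ on this ray such that
$$v^\top g(v,0)=\sum_i\psi(v^\top r_i)+\mu\|v\|_2^2=\omega q .$$
Then $f_1(Y)\ge\omega$, so $Y\ge Y_1$. Since $\psi(\theta)+\psi(-\theta)\ge0$, we have $\mu\|v\|_2^2\le\omega q$, and therefore $\|g(v,0)\|_\infty\le6$. For large $m$, the vector $r:=-g(v,0)/(q\sigma(\theta^*))$ has $\|r\|_\infty\le1$ and $v^\top r=\theta^*$. Use the attack (8) with $b=0$ and $\theta=\theta^*$. Equation (9) holds because the labels are balanced. Hence
$$z^*\ge n_0\log2+qY_1 .$$

*Suppose that $\chi\le k_0/(1+\gamma_1)$.* For any attack, the scalar product of (1) with $\beta$, together with (6), gives $\sum_{i\le n}\psi(\theta_i)+\mu\|v\|_2^2\le\omega q$. By convexity of $\theta_+$ within each pair, the nonzero rows contribute at least $qY-4m\omega$ to the sum. With (15), this yields
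$$f_{1+\gamma_1}(Y)+\frac{n_0}q\cdot\frac b2\tanh\frac b2\le\omega+o(1). \tag{16}$$
For large $m$, it follows that $|b|\le b_0$, where $b_0$ depends only on $\rho$. The ratio $y\tanh y/\log\cosh y$ exceeds $1$ for $y\ne0$ and tends to $2$ as $y\to0$. We can thus fix $K$ such that
$$(1+2/K)\log\cosh\frac b2\le\frac b2\tanh\frac b2\qquad\text{for }|b|\le b_0 .$$
Put $X:=(n_0/q)\log\cosh(b/2)$. By (16), $X+Y\le1/2$ for large $m$. On $[0,1/2]$, we have $f_{1+\gamma_1}'\le1+2/K$. So (16) implies $f_{1+\gamma_1}(X+Y)\le\omega+o(1)$. A zero pair has loss $2\log2+2\log\cosh(b/2)$, and therefore
$$z(x)\le n\log2+q(X+Y)+4mb_0\le n\log2+qY_{1+\gamma_1}+o(q).$$

The constants satisfy $Y_1>Y_{1+\gamma_1}$, and $n=q/\rho$. The two cases thus differ by a constant factor larger than one. ∎

## 6. Conclusion

For small budgets, the entropy curve $\Gamma$ separates what can be certified in polynomial time about poisoning of logistic regression from what is NP-hard. The min-max attack attains this curve. For roughly balanced labels, it also attains the optimal ratio $(1+o(1))\log(n/q)$. Unless $\mathrm P=\mathrm{NP}$, no efficiently solvable relaxation improves these worst-case guarantees, and there is no comparable guarantee for accuracy.

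The lower bounds concern the worst case. The hard datasets have many repeated features that occupy a small part of the box, and the constant $\rho_0$ is far below practical budgets. Stronger relaxations may therefore still be useful on real data. At a fixed moderate budget, we have shown only that the best ratio lies between some constant larger than one and $\log(1/\rho)+147$. Its exact value remains open, as do the thresholds for multinomial regression and for an algorithm that may inject more points than the optimal attack it competes with.

## Use of AI

This paper, including its proofs, was written by an AI system (Anthropic's Claude). The proofs have not been refereed or machine-checked.
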